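# A Conditional Kiefer–Wolfowitz Theorem and an Exact Test of Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between the empirical distribution function and its least concave majorant is the standard statistic for testing that a distribution function $F$ is concave. Its null distribution, and even its order of magnitude, depend on $F$. Existing calibrations therefore use either the worst case or asymptotic arguments with tuning parameters. We show that conditioning on the majorant removes the difficulty. For every concave $F$ and every sample size, the whole gap process is conditionally dominated by an explicit process, and the bound is attained. For the supremum distance, the bound is a product of distribution functions of Kuiper's statistic. The resulting tests have no tuning parameter and have finite sample level $\alpha$ over the entire null, for every $L^p$ distance. Their rejection probability tends to $\alpha$ whenever $F$ has an affine piece. The supremum test also attains the local minimax separation rate around every concave $F$. The same principle gives finite sample tests of likelihood ratio ordering and of monotone regression in exponential families.

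**MSC:** 62G10, 62G30, 60E15.
**Keywords:** Grenander estimator, Kiefer–Wolfowitz theorem, conditional inference, Kuiper statistic, test of concavity.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a distribution function $F$ with a density $f$ on $\mathbf R_+=[0,\infty)$. When $F$ is concave, its maximum likelihood estimator is the least concave majorant (LCM) $\hat{\mathbb F}_n$ of the empirical distribution function $\mathbb F_n$ (Grenander, 1956). The classical result on the gap between the two is due to Kiefer and Wolfowitz (1976).

**Theorem 1.1.** *Suppose that $f$ is continuously differentiable on a bounded support $[0,a]$, with $f$ and $-f'$ bounded away from zero. Then $\|\hat{\mathbb F}_n-\mathbb F_n\|_\infty=O((\log n/n)^{2/3})$ almost surely.*

If $F$ has an affine piece, the gap is instead of order $n^{-1/2}$. This makes the natural test of concavity hard to calibrate. Critical values taken from the uniform distribution (Kulikov and Lopuhaä, 2004, 2008; Beare, 2021) are of the wrong order under Theorem 1.1. Fang (2019) combines a rescaled bootstrap with a threshold based on extensions of Theorem 1.1. That test needs two tuning sequences, whose choice is left open, and regularity conditions in the strictly concave case. Its level is established asymptotically, pointwise and along contiguous paths. Benjrada, Durot and Lando (2026) review both approaches and note that some strictly concave cases remain uncovered by the second.

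Our first set of results describes the gap *given* $\hat{\mathbb F}_n$. Suppose that the linear pieces of $\hat{\mathbb F}_n$ carry $m_1,\dots,m_\nu$ observations, and let $K_m$ be the null distribution function of Kuiper's statistic for sample size $m$. We prove that for every concave $F$, every $n$ and every $y$,

$$
P_F\big(\|\hat{\mathbb F}_n-\mathbb F_n\|_\infty\le y\,\big|\,\hat{\mathbb F}_n\big)\ \ge\ \prod_{j=1}^{\nu}K_{m_j}\Big(\frac{ny}{m_j}\Big). \tag{1.1}
$$

Equality holds under uniform distributions, and holds asymptotically whenever $F$ has an affine piece. The inequality follows from a stochastic ordering of the entire gap process. Informally, *given the maximum likelihood estimator, the least favorable distribution is the estimator itself.*

The second set of results concerns the tests that this ordering provides. They need no tuning, sample splitting, smoothness or bound on the support. They are valid in finite samples, and they are asymptotically exact wherever the limit distribution of the $\sqrt n$-scaled statistic is nondegenerate. Conditioning costs at most a constant factor in Kolmogorov separation, around every concave $F$. In particular, near the distributions of Theorem 1.1 the test detects violations of order $(\log n/n)^{2/3}$, against which the tests above have vanishing power.

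Several ingredients have precedents. Under exchangeable increments, which here means uniform $F$, the decomposition into independent excursions below the LCM is known (Sparre Andersen, 1954; Groeneboom, 1983; Abramson and Pitman, 2011). Balabdaoui and Pitman (2011) use it to find the law of the maximal gap of a Brownian bridge. What is new in (1.1) is the comparison for nonuniform $F$. It rests on the inequality of Holley (1974) and Preston (1974). Monotone couplings of this type are familiar for conditioned random paths; see, for example, Corwin and Hammond (2014).

The closest statistical precedent is the chi-squared test with data dependent degrees of freedom. It was proposed by Wollan and Dykstra (1986) and Iverson and Harp (1987), and proved valid by Al Mohamad et al. (2020) and Cox and Shi (2023). Those finite sample results concern the likelihood ratio statistic for a Gaussian vector. Ours is nonparametric and covers every statistic that increases with the gap.

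We use the following notation. Let $\mathcal F$ be the class of absolutely continuous distribution functions on $\mathbf R_+$, and $\mathcal C$ its concave members. The LCM of $G$ is $\hat G$, and the mass of an interval $J$ is $G(J)$. An *affine piece* of $F$ is a maximal nondegenerate interval on which $F$ is affine with positive slope. For a compact interval $J$, let $\ell_Jh$ be the chord of $h$ over $J$. With $\operatorname{osc}_Jh=\sup_Jh-\inf_Jh$, we have $|h-\ell_Jh|\le\operatorname{osc}_Jh$ on $J$. For $p\in[1,\infty)$, $\|\cdot\|_p$ is the $L^p$ norm with respect to a fixed positive probability density on $\mathbf R_+$, so that $\|\cdot\|_p\le\|\cdot\|_\infty$.

Section 2 states the conditional theorems. Section 3 develops the test and compares it with existing ones, and Section 4 concludes. Proofs are in Appendix A, and other models are treated in Appendix B.

## 2 The Conditional Kiefer–Wolfowitz Theorems

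Let $\xi_0=0$, and let $\xi_1<\dots<\xi_\nu=\max_iX_i$ be the kinks of $\hat{\mathbb F}_n$. We call $J_j=[\xi_{j-1},\xi_j]$ a *face*. Let $m_j$ be the number of observations in $(\xi_{j-1},\xi_j]$, and call $w_j=m_j/n$ the *weight* of the face. These quantities determine $\hat{\mathbb F}_n$ and are determined by it.

Take $m$ independent uniform points on the circle $\mathbf R/\mathbf Z$. Let $H$ be their empirical distribution function on $[0,1)$, and extend $D(t)=H(t)-t$ periodically. Kuiper's (1960) statistic is $\mathbb V_m=\sup D-\inf D$. Its distribution function $K_m$ is known (Stephens, 1965), and $\mathbb V_1=1$.

Almost surely, $D$ has a unique maximizer $\sigma$ on the circle, which is one of the $m$ points. Let $u_1<\dots<u_{m-1}$ be the forward distances from $\sigma$ to the other points, and set $u_m=1$. We call $(u_1,\dots,u_m)$ a *rotated sample* of size $m$.

**Definition 2.1.** Given $\hat{\mathbb F}_n$, draw independent rotated samples $(u_{j,i})_i$ of sizes $m_j$, $j=1,\dots,\nu$. Let $\mathbb F_n^*$ be the empirical distribution function of the $n$ points $\xi_{j-1}+(\xi_j-\xi_{j-1})u_{j,i}$. Its law given $\hat{\mathbb F}_n$ is denoted by $P^*$.

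The LCM of $\mathbb F_n^*$ is again $\hat{\mathbb F}_n$. One may view $P^*$ as a bootstrap from the Grenander estimator, conditioned to reproduce that estimator. Our main result compares it with the true conditional law, under both the null and the alternative.

**Theorem 2.1.** *Let the sample be drawn from $G\in\mathcal F$. For almost every value of $\hat{\mathbb F}_n$, the restrictions of $\mathbb F_n$ to the faces are conditionally independent. Moreover, the conditional law of $\mathbb F_n$ can be coupled with $P^*$ so that*

1. *$\hat{\mathbb F}_n-\mathbb F_n\le\hat{\mathbb F}_n-\mathbb F_n^*$ throughout every face on which $G$ is concave;*
2. *$\hat{\mathbb F}_n-\mathbb F_n\ge\hat{\mathbb F}_n-\mathbb F_n^*$ throughout every face on which $G$ is convex.*

*In particular, if $G\in\mathcal C$, then $0\le\hat{\mathbb F}_n-\mathbb F_n\le\hat{\mathbb F}_n-\mathbb F_n^*$ on all of $\mathbf R_+$.*

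For the supremum distance, the dominating law depends only on the face sizes.

**Theorem 2.2.** *For every $F\in\mathcal C$ and $n\ge1$, inequality (1.1) holds almost surely, with equality on the event that $F$ is affine on every face. With $\bar w=\max_jw_j$, we have for all $x\ge1$,*

$$
P_F\Bigg(\|\hat{\mathbb F}_n-\mathbb F_n\|_\infty>\sqrt{\frac{2\bar w\{x+\log(2/\bar w)\}}{n}}\ \Bigg|\ \hat{\mathbb F}_n\Bigg)\le e^{-x}. \tag{2.1}
$$

In (2.1), the observable $\bar w$ replaces the curvature assumptions of Theorem 1.1. A largest weight of order $(\log n/n)^{1/3}$ gives the Kiefer–Wolfowitz rate, and one of order one gives $n^{-1/2}$.

Faces may straddle the ends of affine pieces, or lie where $F$ is curved. The next theorem shows that this is asymptotically harmless as soon as one affine piece exists. Write

$$
T_{n,p}=\|\hat{\mathbb F}_n-\mathbb F_n\|_p,\qquad T_{n,p}^*=\|\hat{\mathbb F}_n-\mathbb F_n^*\|_p .
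$$

**Theorem 2.3.** *If $F\in\mathcal C$ has an affine piece and $p\in[1,\infty]$, then*

$$
\sup_y\big|P_F(T_{n,p}\le y\mid\hat{\mathbb F}_n)-P^*(T_{n,p}^*\le y)\big|\to0\quad\text{in probability}.
$$

## 3 Testing Concavity

### 3.1 The Test Statistic and the Critical Values

Let the sample come from $G\in\mathcal F$, and put $\phi_p(G)=\|\hat G-G\|_p$. We test $\mathrm H_0:\phi_p(G)=0$, that is, $G\in\mathcal C$. For $\alpha\in(0,1)$, the *conditional test* rejects when

$$
T_{n,p}>\hat c_{1-\alpha}\equiv\inf\{y:P^*(T_{n,p}^*\le y)\ge1-\alpha\}.
$$

For $p=\infty$ no resampling is needed, since the $p$-value is

$$
1-\prod_{j=1}^\nu K_{m_j}(nT_{n,\infty}/m_j).
$$

The exception is the trivial case in which all $m_j=1$, where the $p$-value is one.

**Theorem 3.1.** *Let $p\in[1,\infty]$, and let $\pi_n(G)=P_G(T_{n,p}>\hat c_{1-\alpha})$.*

1. *For every $n$ and $F\in\mathcal C$, $P_F(T_{n,p}>\hat c_{1-\alpha}\mid\hat{\mathbb F}_n)\le\alpha$ almost surely, and hence $\pi_n(F)\le\alpha$. Any critical value that is a function of $\hat{\mathbb F}_n$ and has this conditional property is at least $\hat c_{1-\alpha}$ almost everywhere.*
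2. *If $F$ is uniform on some $[0,\theta]$, then $\pi_n(F)=\alpha(1-1/n!)$. If $F\in\mathcal C$ has an affine piece, then $\pi_n(F)\to\alpha$.*
3. *For $\gamma\in(0,1)$, we have $\pi_n(G)\ge1-\gamma$ whenever $\sqrt n\,\phi_p(G)>\sqrt{2\log(3/\alpha)}+\sqrt{2\log(2/\gamma)}$.*
4. *Let $p=\infty$ and let $G\in\mathcal F$ be arbitrary. With probability at least $1-\alpha$, $G$ fails to be concave on each face where $\hat{\mathbb F}_n-\mathbb F_n$ exceeds $\hat c_{1-\alpha}$.*

Part 1 holds, with the same proof, for any statistic that is nondecreasing in the gap when $\hat{\mathbb F}_n$ is fixed. Weights and standardizations may therefore be chosen after looking at $\hat{\mathbb F}_n$. Part 4 says that the test also locates violations, with finite sample familywise error control over intervals selected by the data.

### 3.2 Local Optimality

Part 3 of Theorem 3.1 ignores the fact that $\hat c_{1-\alpha}$ shrinks when the distribution is curved. To quantify the gain, define the *sag* of $F\in\mathcal C$ over a compact interval $J$ by $s_F(J)=\sup_J(F-\ell_JF)$.

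**Definition 3.1.** For $r>0$, let $\Psi_F(r)$ be the supremum of $q\log(1+k)$ over all pairs $(q,k)$ for which there are $k$ nonoverlapping compact intervals, each of $F$-mass at least $q$ and sag at most $r$. Set

$$
\delta_n(F,r)=\sqrt{\Psi_F(r)/n},\qquad \rho_n(F)=\sup\{r>0:\delta_n(F,r)\ge r\}.
$$

The function $\Psi_F$ is nondecreasing, and $\min(r,1)\log2\le\Psi_F(r)\le\log2$. Hence $0<\rho_n<1$, $\delta_n(F,\rho_n)=\rho_n$, and $\delta_n(F,r)\le r$ for $r\ge\rho_n$.

**Theorem 3.2.** *Let $p=\infty$ and $\alpha,\gamma\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\gamma$, such that the following holds for all $n$, all $F\in\mathcal C$ and all $r\in[\rho_n(F),1]$, with $\delta=\delta_n(F,r)$.*

1. *If $G\in\mathcal F$ and $\|G-F\|_\infty\le r$, then with $P_G$-probability at least $1-\gamma$,*
$$
\hat c_{1-\alpha}\le C\delta\qquad\text{and}\qquad\phi_\infty(G)-C\delta\le T_{n,\infty}\le Cr .
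$$
*In particular, $\pi_n(G)\ge1-\gamma$ if also $\phi_\infty(G)>2C\delta$.*
2. *Every test of level $\alpha$ over $\mathcal C$ has power at most $\alpha+\gamma$ at some $G\in\mathcal F$ with $\|G-F\|_\infty\le r$ and $\phi_\infty(G)\ge\gamma\delta/8$.*

The competing test in Part 2 may depend on $F$ and $r$, whereas the conditional test uses neither. If $F$ has an affine piece, then $\rho_n(F)\asymp n^{-1/2}$. The next lemma covers the curved distributions considered by Kiefer and Wolfowitz (1976) and Fang (2019).

**Lemma 3.1.** *Let $F\in\mathcal C$ have a density that is positive and continuously differentiable in the interior of its support. Suppose that $-f'/f^2\ge b(1-F)^\tau$ there, for some $b>0$ and $\tau\ge0$. If $\tau=0$, then $\rho_n(F)\asymp(\log n/n)^{2/3}$. If $\tau>0$, then $\rho_n(F)=O(n^{-(\tau+2)/(2\tau+3)})$.*

### 3.3 Comparisons with Existing Tests

Least favorable calibration (Durot, 2003; Kulikov and Lopuhaä, 2004) uses a critical value of order $n^{-1/2}$. The critical value of Fang (2019) is at least $\kappa_nn^{-1/2}$, where $\kappa_n\to0$ and $\kappa_nn^{-1/2}\gg(\log n/n)^{2/3}$.

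Let $F$ satisfy Lemma 3.1 with $\tau=0$, as the exponential distribution does. Take $r_n=L_n\rho_n(F)$, with $L_n\to\infty$ so slowly that $r_n=o(\kappa_nn^{-1/2})$. Consider any $G_n$ with $\|G_n-F\|_\infty\le r_n$ and $\phi_\infty(G_n)\ge r_n/2$. Such alternatives exist: move the mass of an interval of probability $r_n$ close to its right end. Lemma A.2 gives $\delta_n(F,r_n)\le\sqrt{3L_n}\,\rho_n=o(r_n)$. By Theorem 3.2, the power of the conditional supremum test tends to one. The same theorem gives $T_{n,p}=O_P(r_n)$, so the power of both earlier tests tends to zero.

The conditional test is not uniformly more powerful. When $\hat{\mathbb F}_n$ has a single face, its 5% critical value is Kuiper's, about $1.75/\sqrt n$. The least favorable value tabulated by Beare (2021) is $1.43/\sqrt n$. Some power can thus be lost against increasing densities close to the uniform.

Fang and Seo (2021) give asymptotically uniform and nonconservative tests of shape restrictions, using a tuning parameter. The multiscale tests of Dümbgen and Walther (2008) and Akakpo, Balabdaoui and Durot (2014) use other statistics, calibrated at the least favorable case. We know of no earlier calibration of $T_{n,p}$ that is valid in finite samples and asymptotically exact at every null with an affine piece.

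## 4 Conclusion

The Grenander estimator contains enough information about the unknown curvature of $F$ to calibrate the Kiefer–Wolfowitz distance in finite samples. There is no need to decide whether $F$ is strictly concave, or to estimate a directional derivative.

Our results are theoretical, and we have not carried out a simulation study. The constants in Theorem 3.2 are not optimized, and they play no role in implementing the test. The argument does not cover monotone hazard rates or mean regression with an unknown error law.

## Appendix A: Proofs of Main Results

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $P_G(\|\mathbb F_n-G\|_\infty>y)\le2e^{-2ny^2}$ (Massart, 1990), and the following result.

**Holley–Preston inequality** (Holley, 1974; Preston, 1974). *Let $g_1,g_2$ be probability densities on $\mathbf R^d$ or $\mathbf Z^d$ such that*

$$
g_1(u)\,g_2(v)\le g_1(u\wedge v)\,g_2(u\vee v)\quad\text{for all }u,v, \tag{A.1}
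$$

*where $\wedge$ and $\vee$ act coordinatewise. Then $g_1$ is stochastically smaller than $g_2$. Equivalently (Strassen, 1965), there are $U\sim g_1$ and $V\sim g_2$ with $U\le V$ coordinatewise.*

**Proof of Theorem 2.1.** For $m\ge2$, define

$$
E_m=\{u\in\mathbf R^{m-1}:\ u_1<\dots<u_{m-1}<1,\ \ u_i\ge i/m\text{ for all }i\}.
$$

This set is closed under $\wedge$ and $\vee$. Faces with $m_j=1$ contain no interior observation and need no argument.

*Step 1: A rotated sample is uniform on $E_m$.* Let $W_1,\dots,W_m$ be the points on the circle. Let $u^{(l)}$ be the ordered forward distances from $W_l$ to the others. It has density $(m-1)!$ on the ordered simplex. Since

$$
D(W_l+u^{(l)}_i)-D(W_l)=i/m-u_i^{(l)},
$$

almost surely $\sigma=W_l$ if and only if $u^{(l)}\in E_m$. For Borel $A\subset E_m$, it follows that

$$
P\big((u_1,\dots,u_{m-1})\in A\big)=\sum_{l=1}^mP(u^{(l)}\in A)=m!\,\mathrm{Leb}(A).
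$$

We also record that at the point $\xi_{j-1}+v(\xi_j-\xi_{j-1})$ of the $j$th face,

$$
\hat{\mathbb F}_n-\mathbb F_n^*=w_j\{D(\sigma)-D(\sigma+v)\},\qquad0\le v\le1, \tag{A.2}
$$

where $D$ and $\sigma$ belong to the $j$th rotated sample.

*Step 2: The conditional law of the data.* Let $g$ be a density of $G$. The order statistics $x_1<\dots<x_n$ have density $n!\prod_ig(x_i)$. Fix positive integers $m_1,\dots,m_\nu$ with partial sums $n_j$ and total $n$. Change variables to

$$
\xi_j=x_{n_j},\qquad u_{j,i}=\frac{x_{n_{j-1}+i}-\xi_{j-1}}{d_j}\quad(1\le i<m_j),\qquad\text{where } d_j=\xi_j-\xi_{j-1}.
$$

Consider the polygon through the points $(\xi_j,n_j/n)$, continued by the constant one. It is the LCM, with kinks exactly at $\xi_1,\dots,\xi_\nu$, if and only if its slopes decrease strictly and it majorizes every point $(x_i,i/n)$. The first condition is $m_1/d_1>\dots>m_\nu/d_\nu$. The second is $u_j\in E_{m_j}$ for all $j$.

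The joint density of face sizes, kinks and relative positions is therefore

$$
n!\,1\Big\{\frac{m_1}{d_1}>\dots>\frac{m_\nu}{d_\nu}>0\Big\}\prod_{j=1}^\nu g(\xi_j)\,d_j^{\,m_j-1}\,\Lambda_j(u_j)\,1_{E_{m_j}}(u_j),
$$

where $\Lambda_j(u)=\prod_{i<m_j}g(\xi_{j-1}+d_ju_i)$. Thus, given $\hat{\mathbb F}_n$, the vectors $u_j$ are independent with densities proportional to $\Lambda_j1_{E_{m_j}}$. The normalizing integrals are finite, and almost surely positive. Changing $g$ on a null set does not affect these laws.

*Step 3: The comparison.* If $G$ is concave on $J_j$, we may take $g$ nonincreasing in the interior of $J_j$. Then $\Lambda_j(u)\le\Lambda_j(u\wedge v)$ for $u,v\in E_{m_j}$. As $E_{m_j}$ is a lattice, (A.1) holds with $g_1\propto\Lambda_j1_{E_{m_j}}$ and $g_2\propto1_{E_{m_j}}$. By Step 1, we can couple so that each observation in the face is at most its resampled counterpart. This gives $\mathbb F_n\ge\mathbb F_n^*$ on $J_j$.

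If $G$ is convex on $J_j$, exchange the two densities. If $G$ is affine there, the two laws agree and we use the identity coupling. The product of these couplings proves the theorem. ∎

**Lemma A.1.** *Let $A$ be a set of faces, each of weight at most $w$, with total weight at most $W$. If $y>0$ and $ny^2\ge2w$, then*

$$
P^*\Big(\max_{j\in A}\sup_{J_j}(\hat{\mathbb F}_n-\mathbb F_n^*)>y\Big)\le\frac{2W}{w}\,e^{-ny^2/(2w)}.
$$

**Proof.** By (A.2), the supremum over $J_j$ is distributed as $w_j\mathbb V_{m_j}$. Put $a=ny^2/2$. Since $\mathbb V_m\le2\|D\|_\infty$, the DKW inequality gives $P(w_j\mathbb V_{m_j}>y)\le2e^{-a/w_j}$. The function $v\mapsto v^{-1}e^{-a/v}$ increases on $(0,a]$, so $e^{-a/w_j}\le(w_j/w)e^{-a/w}$. Now sum over $j\in A$. ∎

**Proof of Theorem 2.2.** By (A.2) and independence across faces, the right side of (1.1) equals $P^*(T^*_{n,\infty}\le y)$. Theorem 2.1 gives (1.1) and the case of equality. For (2.1), apply Lemma A.1 with $W=1$ and $w=\bar w$. ∎

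The remaining proofs use a simple identity. On a face $J$ we have $\hat{\mathbb F}_n=\ell_J\mathbb F_n$. Hence, for any $F\in\mathcal C$,

$$
(\hat{\mathbb F}_n-\mathbb F_n)+(F-\ell_JF)=\ell_J(\mathbb F_n-F)-(\mathbb F_n-F)\le\operatorname{osc}_J(\mathbb F_n-F)\quad\text{on }J, \tag{A.3}
$$

and both terms on the left are nonnegative.

**Proof of Theorem 2.3.** The supremum in the theorem is a function of $\hat{\mathbb F}_n$. By the Skorokhod representation, we may therefore assume that $Z_n=\sqrt n(\mathbb F_n-F)\to Z=\mathbb B\circ F$ uniformly, almost surely, where $\mathbb B$ is a Brownian bridge.

There are countably many affine pieces $[a,b]$. By the local law of the iterated logarithm, almost surely all of them satisfy

$$
\limsup_{x\downarrow a}\frac{Z(x)-Z(a)}{x-a}=\limsup_{x\uparrow b}\frac{Z(x)-Z(b)}{b-x}=\infty,\qquad\liminf_{x\downarrow a}\frac{Z(x)-Z(a)}{x-a}=-\infty. \tag{A.4}
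$$

Fix a sample point with these properties, at which Theorem 2.1 also applies for all $n$. Relabel the faces $J_{n,j}$ so that $w_{n,1}\ge w_{n,2}\ge\cdots$, padding the weights with zeros. Any subsequence has a further subsequence along which, for each $j$, $w_{n,j}$ converges to some $w_j^\circ$ and the endpoints of $J_{n,j}$ converge in $[0,\infty]$. It suffices to prove convergence along such a subsequence.

*Step 1: $w_1^\circ>0$.* Otherwise the $F$-masses of the faces tend to zero uniformly. Then (A.3) and the uniform continuity of $\mathbb B$ give $\sqrt nT_{n,\infty}\to0$. On an affine piece $I=[a,b]$, however,

$$
\sqrt nT_{n,\infty}\ge\sup_I(\ell_IZ_n-Z_n)\to\sup_I(\ell_IZ-Z),
$$

and the limit is positive by the last part of (A.4).

*Step 2: If $w_j^\circ>0$, then $F$ is affine on $J_{n,j}$ for large $n$.* Write $J_{n,j}=[u_n,v_n]$, with limits $u$ and $v$. Then $F(v)-F(u)=w_j^\circ$, so $u<v$. By (A.3), $s_F(J_{n,j})\to0$.

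If $v=\infty$, then $(F-\ell_{J_{n,j}}F)(x)\to F(x)-F(u)$, which is positive for large $x$. This is a contradiction. So $v<\infty$, and $[u,v]$ lies in an affine piece $[a,b]$.

Again by (A.3), $Z_n\le\ell_{J_{n,j}}Z_n$ on $J_{n,j}$. In the limit, $Z\le\ell_{[u,v]}Z$ on $[u,v]$. By (A.4), this excludes both $u=a$ and $v=b$. Hence $J_{n,j}\subset[a,b]$ for large $n$.

*Step 3: The two laws have the same limit.* Take $\epsilon\in(0,w_1^\circ)$ different from every $w_j^\circ$. Let $T^\epsilon$ and $T^{*\epsilon}$ be the norms of the two gap processes restricted to faces of weight above $\epsilon$. For large $n$ these are the faces with $w_j^\circ>\epsilon$. By Step 2 and Theorem 2.1, $T^\epsilon$ and $T^{*\epsilon}$ then have the same conditional law.

A Brownian bridge, shifted cyclically to start at its maximizer and subtracted from its maximum, is a standard Brownian excursion (Vervaat, 1979). This transformation is continuous at continuous paths with a unique maximizer. By (A.2) and Donsker's theorem, $\sqrt nT^{*\epsilon}$ therefore converges in law to

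$$
Y_\epsilon=\Big\|\sum_{j:\,w_j^\circ>\epsilon}\sqrt{w_j^\circ}\,e_j\Big\|_p .
$$

Here the $e_j$ are independent standard excursions, with time mapped affinely onto the limiting faces.

Since $\sum_jw_j^\circ\le1$ and $E\|e_1\|_\infty^2<\infty$, we have $\sum_jw_j^\circ\|e_j\|_\infty^2<\infty$ almost surely. Thus $Y_\epsilon$ increases to a finite limit $Y$ as $\epsilon\downarrow0$.

By Lemma A.1 and Theorem 2.1, each of $\sqrt n(T_{n,p}^*-T^{*\epsilon})$ and $\sqrt n(T_{n,p}-T^\epsilon)$ exceeds $y$ with conditional probability at most $2\epsilon^{-1}e^{-y^2/(2\epsilon)}$, provided $2\epsilon\le y^2$. This bound is free of $n$ and vanishes as $\epsilon\downarrow0$. The conditional laws of both $\sqrt nT_{n,p}$ and $\sqrt nT_{n,p}^*$ therefore converge to the law of $Y$.

*Step 4: $Y$ has no atoms.* An excursion has the law of the modulus of a three dimensional Brownian bridge (Revuz and Yor, 1999, Chapter XII). So $\|e_j\|_p$ is a continuous seminorm of a centered Gaussian element of a separable Banach space. A continuous convex functional of such an element can have an atom only at the left end of its support (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). That end is zero, and $\|e_j\|_p>0$ almost surely. Hence $\|e_j\|_p$ is atomless.

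For $p<\infty$, $Y^p$ is a sum of independent terms, the first of which is atomless. For $p=\infty$, $Y$ equals one of the countably many atomless variables $\sqrt{w_j^\circ}\|e_j\|_\infty$ with $w_j^\circ>0$, because their squares are summable. In both cases $Y$ has a continuous distribution function. The convergence in Step 3 is therefore uniform. ∎

**Proof of Theorem 3.1.** The inequality in Part 1 follows from Theorem 2.1 and the monotonicity of $\|\cdot\|_p$. Under the uniform law on $[0,\theta]$, the conditional law of $\mathbb F_n$ is exactly $P^*$. A conditionally valid critical value is thus at least $\hat c_{1-\alpha}$ almost everywhere on $[0,\theta]^n$, for every $\theta$.

For Part 2, note that if all $m_j=1$, then $\mathbb F_n^*=\mathbb F_n$ and the test accepts. Otherwise $T^*_{n,p}$ has no atoms. For $p<\infty$, this is because it is strictly increasing in each free coordinate $u_{j,i}$. For $p=\infty$, it is the maximum of the atomless variables $w_j\{u_{j,i}-(i-1)/m_j\}$ over all $j$ and $i<m_j$. In either case $P^*(T^*_{n,p}>\hat c_{1-\alpha})=\alpha$.

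All $m_j$ equal one exactly when the $n$ spacings are increasing. Under a uniform law this has probability $1/n!$, by exchangeability. If $F$ has an affine piece, its probability tends to zero by Step 1 of the preceding proof. Theorems 2.1 and 2.3 now give Part 2.

For Part 3, Lemma A.1 with $w=W=1$ gives $\hat c_{1-\alpha}\le\sqrt{2\log(3/\alpha)/n}$. The LCM is a contraction in the supremum norm, so $T_{n,p}\ge\phi_p(G)-2\|\mathbb F_n-G\|_\infty$. The DKW inequality finishes the argument.

For Part 4, use the coupling of Theorem 2.1. On every face where $G$ is concave, the gap is at most $T^*_{n,\infty}$. The latter exceeds $\hat c_{1-\alpha}$ with conditional probability at most $\alpha$. ∎

As in Kiefer and Wolfowitz (1976) and Birgé (1989), the analysis of rates uses a deterministic partition. Ours equalizes the sag. Note that $s_F(J)\le F(J)$, and that $s_F$ is monotone under inclusion.

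**Lemma A.2.** *Let $F\in\mathcal C$. For $\lambda\ge1$, we have $\Psi_F(\lambda r)\le\lceil2\lambda\rceil\Psi_F(r)\le3\lambda\Psi_F(r)$. Moreover, for each $R>0$, $\mathbf R_+$ can be divided into finitely many intervals $I_j$, called cells, whose masses $q_j=F(I_j)$ have the following properties.*

1. *$\min(R,1)\le q_j\le3\Psi_F(R)$.*
2. *$\sum_j\exp\{-x\Psi_F(R)/q_j\}\le e^{-x/4}$ for all $x\ge8$.*
3. *The number $k(J)$ of cells whose interiors meet a compact interval $J$ is at most $2+2s_F(J)/R$.*

**Proof.** Let $J^1,\dots,J^k$ be nonoverlapping subintervals of $J$. The function $h=F-\ell_JF$ is concave and vanishes at the ends of $J$, so its total variation is $2s_F(J)$. Since $s_F(J^i)\le\operatorname{osc}_{J^i}h$,

$$
\sum_is_F(J^i)\le2s_F(J). \tag{A.5}
$$

Split an interval of sag at most $\lambda r$ into $\lceil2\lambda\rceil$ parts of equal mass. By (A.5), one part has sag at most $r$. This proves the first assertion.

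If $R\ge1$, then $\Psi_F(R)=\log2$ and a single cell works. Let $R<1$ and $a_0=0$. The map $b\mapsto s_F([a,b])$ is continuous and increases from $0$ to $1-F(a)$. So, as long as $1-F(a_j)>R$, we can choose $a_{j+1}$ with $s_F([a_j,a_{j+1}])=R$. Each step uses mass at least $R$, and the construction stops at some $a_N$ with $1-F(a_N)\le R$.

Take $I_j=[a_{j-1},a_j]$ for $j<N$, and $I_N=[a_{N-1},\infty)$. Then $R\le q_j\le2F([a_{j-1},a_j])$. By Definition 3.1, the $j$th largest cell mass is at most $2\Psi_F(R)/\log(1+j)$. This gives Part 1. It also bounds the sum in Part 2 by

$$
\sum_{i\ge2}i^{-x/2}\le2^{1-x/2}\le e^{-x/4}.
$$

Finally, $J$ contains at least $k(J)-2$ bounded cells, each of sag $R$. Part 3 thus follows from (A.5). ∎

**Lemma A.3.** *For any $G\in\mathcal F$, any interval $I$ and any $t>0$,*

$$
P_G\big(\operatorname{osc}_I(\mathbb F_n-G)>t\big)\le4\exp\Big\{-\frac{nt^2}{32(G(I)+t)}\Big\}.
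$$

**Proof.** Let $M$ be the number of observations in $I$. Let $\Delta_M$ be the Kolmogorov distance between their empirical law and $G$ conditioned on $I$, with $\Delta_0=0$. The oscillation is at most $2|M/n-G(I)|+2(M/n)\Delta_M$.

By Bernstein's inequality, $|M/n-G(I)|>t/4$ has probability at most half the stated bound. Outside this event, $M\le n(G(I)+t)$. Given such an $M\ge1$, the DKW inequality bounds the probability of $(M/n)\Delta_M>t/4$ by $2\exp\{-n^2t^2/(8M)\}$. This is again at most half the stated bound. ∎

**Proof of Theorem 3.2.** *Part 1.* Set

$$
x=\max\{8,\ 4\log(4/\gamma),\ 4\log(2/\alpha)\},\qquad\lambda=768x,\qquad t=\lambda\delta,\qquad R=4\lambda r .
$$

Since $\delta\le r$, we have $t\le R/4$ and $r\le R/4$. Lemma A.2 gives $\Psi_F(R)\le12\lambda n\delta^2$, and hence

$$
nt^2\ge64x\Psi_F(R). \tag{A.6}
$$

Take the cells of Lemma A.2 at level $R$. Let $\Omega$ be the event that $\operatorname{osc}_{I_j}(\mathbb F_n-G)\le t$ for all $j$. If $t\ge1$, this event is certain. If $t<1$, then $G(I_j)+t\le2q_j$. Indeed, for $R<1$ we have $G(I_j)+t\le q_j+2r+t\le q_j+R$, while for $R\ge1$ we have $q_1=1$. Lemmas A.2 and A.3 and (A.6) give

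$$
P_G(\Omega^c)\le4\sum_j e^{-nt^2/(64q_j)}\le4e^{-x/4}\le\gamma .
$$

The same bounds show that, on $\Omega$, the cell $I_j$ has empirical mass at most $2q_j$. We work on $\Omega$ from now on.

*Step 1: The statistic is large enough.* We may assume $\phi_\infty(G)>0$. Let $J$ be the closure of a component of $\{\hat G>G\}$ on which $\hat G-G$ attains its maximum. The function $\hat G$ is affine on $J$. If $J$ were unbounded, $\hat G$ would equal one there. The same would then hold for $G$, which agrees with $\hat G$ at the left end. So $J$ is compact and $\hat G=\ell_JG$ on $J$.

Since $G\le\ell_JG$ on $J$, we have $s_F(J)\le2r$, and thus $k(J)\le3$. Therefore

$$
T_{n,\infty}\ge\sup_J(\ell_J\mathbb F_n-\mathbb F_n)\ge\phi_\infty(G)-\operatorname{osc}_J(\mathbb F_n-G)\ge\phi_\infty(G)-3t .
$$

*Step 2: Faces meet few cells.* Let $J$ be a face and $k=k(J)$. Then $\operatorname{osc}_J(\mathbb F_n-F)\le kt+2r$. By (A.3) and Lemma A.2,

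$$
k\le2+2(kt+2r)/R\le3+k/2 .
$$

Hence $k\le6$, and (A.3) gives $T_{n,\infty}\le6t+2r$.

*Step 3: The critical value is small.* Assign each face to a cell of largest $F$-mass among those whose interiors it meets. By Step 2, the faces assigned to $I_j$ lie in a union of at most 11 cells, each of $F$-mass at most $q_j$. Their total weight is therefore at most $22q_j$.

Apply Lemma A.1 with $w=W=22q_j$ and $y=t$. Its condition holds by (A.6) and $q_j\le3\Psi_F(R)$. We obtain

$$
P^*(T^*_{n,\infty}>t)\le2\sum_je^{-nt^2/(44q_j)}\le2e^{-x/4}\le\alpha .
$$

So $\hat c_{1-\alpha}\le t$, and Part 1 holds with $C=6\lambda+2$.

*Part 2.* We use a standard mixture argument (Ingster and Suslina, 2003). Since $\Psi_F(r)\le4\Psi_F(r/2)$, there are $k$ nonoverlapping intervals of sag at most $r/2$ and mass at least $q$, with $q\log(1+k)\ge\Psi_F(r)/8$. After shrinking them, we may assume that each has mass exactly $q$.

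If $q<r/2$, replace them by $k'=\lceil2/r\rceil-1$ compact intervals of mass $r/2$. These have sag at most $r/2$. As $v\log(1+1/v)$ is increasing and $k\le1/q$,

$$
\frac r2\log(1+k')\ge\frac r4\log\Big(1+\frac2r\Big)\ge\frac q2\log(1+k).
$$

In either case we have intervals $J^1,\dots,J^k$ of mass $q\ge r/2$ and sag at most $r/2$, with $q\log(1+k)\ge n\delta^2/16$.

Obtain $F_0$ from $F$ by replacing it with its chord on each $J^i$. Then $F_0\in\mathcal C$ and $\|F_0-F\|_\infty\le r/2$. Let $h_i$ equal $-1$ on the left half of $J^i$, $+1$ on the right half, and $0$ elsewhere. Put $\epsilon=\gamma\delta/(4q)\le1/2$ and $dG_i=(1+\epsilon h_i)\,dF_0$. Then

$$
\phi_\infty(G_i)\ge\|G_i-F_0\|_\infty=\epsilon q/2=\gamma\delta/8,\qquad\|G_i-F\|_\infty\le r .
$$

Let $L$ be the average over $i$ of the likelihood ratios of $G_i^{\otimes n}$ to $F_0^{\otimes n}$. The $h_i$ are centered and orthogonal under $F_0$, and $n\epsilon^2q\le\gamma^2\log(1+k)$. Hence

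$$
E_{F_0}(L-1)^2=\frac{(1+\epsilon^2q)^n-1}{k}\le\frac{(1+k)^{\gamma^2}-1}{k}\le\gamma^2 .
$$

The average power of a level $\alpha$ test over $G_1,\dots,G_k$ is thus at most $\alpha+E_{F_0}|L-1|\le\alpha+\gamma$. ∎

**Proof of Lemma 3.1.** Let $r\le1$, and take $k$ nonoverlapping intervals in the support, each of mass $q$ and sag at most $r$. Split the leftmost into three parts of equal mass, with lengths $l_1\le l_2\le l_3$. On the middle part, $1-F\ge kq/3$. The decrease of $\log f$ across this part is therefore

$$
d=\int(-f'/f^2)\,dF\ge b\,(kq/3)^\tau q/3,
$$

and $l_3\ge e^dl_1$. Evaluating $F$ minus its chord at the first division point gives

$$
r\ge q\Big(\frac13-\frac{l_1}{l_1+l_2+l_3}\Big)\ge q\Big(\frac13-\frac1{2+e^d}\Big)\ge\frac{q\min(d,1)}{12}.
$$

Since $kq\le1$, it follows that $k^\tau q^{\tau+2}=O(r)$. For $\tau>0$, this yields $\Psi_F(r)=O(r^{1/(\tau+2)})$. For $\tau=0$, together with $k\le1/q$, it yields $\Psi_F(r)=O(\sqrt r\log(2/r))$.

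The last order is attained. A fixed compact interval inside the support contains of order $r^{-1/2}$ nonoverlapping intervals with mass of order $\sqrt r$ and sag at most $r$. Both claims now follow from $n\rho_n^2=\Psi_F(\rho_n)$. ∎

## Appendix B: Some Extensions

Theorem 2.1 has a counterpart for cumulative sum diagrams. Let $Y_1,\dots,Y_N$ be independent, with densities proportional to $h_k(y)e^{\theta_ky}$. The $h_k$ are known log-concave probability densities, either all on $\mathbf R$ or all on $\mathbf Z$ (without internal zeros). The null hypothesis is $\theta_1\ge\dots\ge\theta_N$.

Fix $0=t_0<\dots<t_N$. Put $S_k=Y_1+\dots+Y_k$, and let $\hat S$ be the LCM of the points $(t_k,S_k)$, $k=0,\dots,N$. Call $k$ a *knot* if $k\in\{0,N\}$ or if $\hat S$ has a kink at $t_k$. Given $\hat S$, let $S^*$ agree with $S$ at the knots, and let its other coordinates have joint density proportional to

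$$
\psi(s)=\prod_{k=1}^Nh_k(s_k-s_{k-1})\,1\{s_k\le\hat S(t_k)\}.
$$

This law involves no unknown parameter.

**Theorem B.1.** *Under the null, for almost every $\hat S$, the conditional law of $S$ can be coupled with that of $S^*$ so that $S_k^*\le S_k\le\hat S(t_k)$ for all $k$. The two laws coincide if $\theta_k=\theta_{k+1}$ whenever $k$ is not a knot. Consequently, for any statistic that is nondecreasing in the gaps $\hat S(t_k)-S_k$ when $\hat S$ is fixed, rejecting above its $(1-\alpha)$-quantile under $S^*$ gives a test of level $\alpha$.*

**Proof.** A path has majorant $\hat S$ exactly when it agrees with $\hat S$ at the knots and lies weakly below it elsewhere. Summation by parts gives

$$
\sum_{k=1}^N\theta_k(s_k-s_{k-1})=\theta_Ns_N+\sum_{k<N}(\theta_k-\theta_{k+1})s_k .
$$

The free coordinates of $S$ thus have conditional density proportional to $\psi\Lambda$, where $\Lambda(s)=\exp\{\sum_{k<N}(\theta_k-\theta_{k+1})s_k\}$. Under the null, $\Lambda$ is nondecreasing. It is constant in the free coordinates in the stated case of equality. The function $\psi$ is integrable, because the $h_k$ are bounded probability densities.

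Replace two paths $s,s'$ by $s\wedge s'$ and $s\vee s'$. For each $k$, the two new increments have the same sum as the two old ones and lie between them. Log-concavity therefore gives $\psi(s)\psi(s')\le\psi(s\wedge s')\psi(s\vee s')$. Hence (A.1) holds with $g_1\propto\psi$ and $g_2\propto\psi\Lambda$. ∎

**Example B.1 (Monotone regression and mass functions).** Conditionally on the design, Theorem B.1 covers Gaussian regression with known variances, and binary and Poisson regression. Since $S_N$ is a function of $\hat S$, it also covers multinomial counts, which are Poisson counts conditioned on their total. This gives finite sample tests that a mass function on $\{1,\dots,N\}$ is nonincreasing. In the discrete models, boundary parameter values such as zero probabilities follow by continuity.

**Example B.2 (Likelihood ratio ordering).** Take independent samples of sizes $n_1,n_2$ from arbitrary laws $Q_1,Q_2$ on $\mathbf R$. The null is that $\varrho=dQ_1/d(Q_1+Q_2)$ has a nonincreasing version. Condition on the distinct pooled values $z_1<\dots<z_N$ and their multiplicities $M_k$. The numbers $Y_k$ of first-sample observations at $z_k$ are then distributed as independent $\mathrm{Binomial}(M_k,\varrho(z_k))$ variables, conditioned to sum to $n_1$.

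Theorem B.1 applies with $t_k=M_1+\dots+M_k$. The empirical ordinal dominance curve is the polygon through the points $((t_k-S_k)/n_2,\ S_k/n_1)$. It is an invertible linear image of the cumulative sum diagram. Its LCM therefore determines $\hat S$ and conversely, and raising $S$ raises the curve.

The resulting test permutes the sample labels uniformly *among the relabelings that leave the LCM of the ordinal dominance curve unchanged*. It has level $\alpha$ over the whole null, for all $n_1,n_2$, and for every $L^p$ distance between the curve and its LCM.

These statistics were studied by Carolan and Tebbs (2005) and Beare and Moon (2015). The latter show that for $p>2$, equality of the two laws is not least favorable and the limit distributions are unbounded over the null. The bootstrap of Beare and Shi (2019) is justified asymptotically, where the limit is nondegenerate. The restricted permutation test is valid in all of these cases.
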